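# A Short Proof of Convergence for Simulated Annealing with Noisy Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutjahr and Pflug showed that Simulated Annealing with sufficiently slow logarithmic cooling still converges in distribution when the costs carry independent noise of size $O(k^{-\gamma})$, $\gamma>1$, in step $k$. Their noise is normal, or has symmetric differences that are more peaked than normal. We give a short, self-contained proof for nonconstant cost functions on finite, connected, undirected graphs. One Lipschitz inequality and a coupling remove the noise. The noise-free theorem, which the original proof quotes, follows from the monotonicity of a single sum of squares. The limit weights each global optimizer by its number of neighbors, so it is uniform, as in the original statement, exactly when these numbers agree.

**Key words:** Simulated Annealing, noisy cost functions, coupling, Lyapunov function.

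## 1 Introduction

Simulated Annealing (Kirkpatrick, Gelatt and Vecchi [9]) searches for a minimum of a cost function $f$ on a finite set $S$. Each solution $i$ has a set $S_i\subseteq S$ of *neighbors*. In step $k=1,2,\ldots$, the algorithm proposes a uniformly chosen neighbor $j$ of the current solution $i$, and moves there with probability $a_k(f(j)-f(i))$. Here

$$a_k(x)=\exp(-x^+/c_k),$$

and $c_k>0$ is the *temperature*. In stochastic optimization the exact costs are unavailable, and step $k$ uses observations

$$\tilde f_k(i)=f(i)+\epsilon_{ik}$$

in their place. We assume throughout that the noise vectors $(\epsilon_{ik})_{i\in S}$, $k=1,2,\ldots$, the initial solution and the algorithm's own random numbers are mutually independent.

Gutjahr and Pflug [6, Theorems 3.1 and 4.1] proved that noise of size $O(k^{-\gamma})$, $\gamma>1$, does not change the limit distribution under the classical logarithmic schedule, provided that it is normal or suitably dominated by normal noise. They calculate the disturbed transition probabilities for normal noise, estimate them in three cases, and apply a perturbation lemma for matrix products. A second argument reduces the other distributions to the normal one. Both parts rest on the noise-free theorem of Aarts and Korst [1], which in turn uses the theory of weak and strong ergodicity of inhomogeneous Markov chains.

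The purpose of this article is to replace that whole chain of arguments. Section 2 proves the noise-free theorem directly, without ergodicity coefficients, eigenvalue bounds or estimates for the drift of the stationary distributions. Sections 3 and 4 treat all the noise distributions by one inequality. A reader who takes the noise-free theorem as known, as [6] does, needs only the few lines of proof in these two sections.

Several other authors have studied the problem. Gelfand and Mitter [5] had already proved convergence to the set of optimizers under normal noise. Bouttier and Gavra [4] obtain convergence rates for a continuous-time variant and allow slower noise reduction than we do, by a much longer analysis. According to their account, Homem-de-Mello [8] extended the result of [6] to state-dependent noise of bounded variance by following the proof in [1]. We therefore claim no novelty for admitting more general noise.

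Most of our tools are also known. Errors in acceptance probabilities are routinely used to control approximate Metropolis algorithms (Alquier et al. [2]). The coupling in Section 3 is the one used by Nicholls, Fox and Muir Watt [12], and it takes the role of Lemma 3.1 in [6]. Quadratic Lyapunov functions were applied to annealing by Holley and Stroock [7]. Touri and Nedić [13] play their summable decrements against divergent edge weights, as we do, and monotone unnormalized invariant measures appear in Moumeni [11]. The step that we have not met elsewhere is to measure only the *deficit* of the distribution below the unnormalized Gibbs weights. Cooling can only reduce this deficit, so the change of temperature produces no error term.

## 2 Convergence with Exact Costs

Put $H=\max f-\min f$. We work under two conditions:

**(A)** The neighborhood relation is symmetric, the resulting graph is connected, and $f$ is not constant.

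**(B)** The sequence $c_k$ is nonincreasing, tends to zero, and satisfies $c_k\ge H/\log(k+1)$.

Condition (B) covers the schedules of [6]. There, $c_k=c'_m$ for $mL<k\le(m+1)L$, where $c'_m\downarrow0$ and $c'_m\ge(L+1)\Delta/\log(m+2)$. The constant $\Delta$ is the largest cost difference between neighbors, and from every solution an optimizer can be reached within $L$ moves. Thus $H\le L\Delta$ and $m+2\le k+1$, which gives (B).

Let $P(k)$ be the transition matrix of step $k$ with exact costs, so that

$$P_{ij}(k)=a_k(f(j)-f(i))/|S_i|\qquad(j\in S_i,\ j\neq i).$$

With $S_{opt}$ the set of global optimizers and $Z=\sum_{i\in S_{opt}}|S_i|$, define

$$q_i^*=\begin{cases}|S_i|/Z,& i\in S_{opt},\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

**Theorem 2.1.** Assume (A) and (B). For every $r\ge0$ and every probability vector $q(r)$, the distributions $q(k)=q(r)P(r+1)\cdots P(k)$ converge to $q^*$.

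**Proof.** We may assume $\min f=0$. The weights

$$w_i(k)=|S_i|\,e^{-f(i)/c_k}/Z$$

are nonincreasing in $k$ and tend to $q_i^*$. For distinct neighbors $i,j$,

$$w_i(k)P_{ij}(k)=\frac{e^{-\max(f(i),f(j))/c_k}}{Z}\ \ge\ \frac1{Z(k+1)}.\tag{2}$$

In particular, $w_i(k)P_{ij}(k)$ is symmetric in $i$ and $j$. By (A), some optimizer $o$ has a non-optimal neighbor. The move to this neighbor is rejected with probability tending to one, so the lower bound in (2) also holds for $i=j=o$ when $k$ is large. Call $(i,j)$ a *link* if $i,j$ are distinct neighbors or $i=j=o$.

For $k>r$, define the relative deficits before step $k$ and their weighted sum of squares:

$$g_i(k)=\Big(1-\frac{q_i(k-1)}{w_i(k)}\Big)^{+},\qquad V_k=\sum_i w_i(k)\,g_i(k)^2 .$$

We omit the argument $k$ from $w$, $P$ and $g$, and put $h_i=\sum_jP_{ij}g_j\ge0$. By the monotonicity of the weights and the symmetry of $w_iP_{ij}$,

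$$1-\frac{q_i(k)}{w_i(k+1)}\ \le\ 1-\frac{q_i(k)}{w_i}\ =\ \sum_jP_{ij}\Big(1-\frac{q_j(k-1)}{w_j}\Big)\ \le\ h_i .$$

Hence $g_i(k+1)\le h_i$, and

$$V_{k+1}\ \le\ \sum_i w_ih_i^2\ =\ V_k-\sum_{i,j}w_iP_{ij}\,(g_j-h_i)^2 .\tag{3}$$

The equality follows by expanding the square and using $\sum_iw_iP_{ij}=w_j$.

So $V_k$ is nonincreasing, and the terms subtracted in (3) have a finite sum over $k$. Since $\sum 1/(k+1)=\infty$, the bound (2) yields a subsequence along which $g_j-h_i\to0$ for all links $(i,j)$ simultaneously. Along it, $g_j-g_l\to0$ whenever $j$ and $l$ are linked to a common solution. Any two solutions are joined by a walk with an even number of links: pass through $o$, and use the link $(o,o)$ if necessary. Therefore $\max_i g_i-\min_i g_i\to0$ along the subsequence.

Since $q(k-1)$ has total mass one, some $i$ satisfies $q_i(k-1)/w_i\ge1/\sum_jw_j$. As $\sum_jw_j\to1$, this gives $\min_ig_i\to0$. Thus $V_k\to0$ along the subsequence, and by monotonicity along the whole sequence.

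For $i\in S_{opt}$ we have $w_i(k)=q_i^*>0$, so $g_i(k)\to0$, that is, $\liminf_k q_i(k)\ge q_i^*$. These lower bounds add up to one, whence $q(k)\to q^*$. □

**Remark 1.** The limit (1) is uniform on $S_{opt}$ exactly when all optimizers have equally many neighbors, as in the usual setting where $|S_i|$ is constant. The statements in [6] assert a uniform limit and leave this proviso implicit. It cannot be dropped: on a path of three solutions with costs $0,0,1$, the limit is $(1/3,2/3,0)$. The weighted form of the limit is classical (Mitra, Romeo and Sangiovanni-Vincentelli [10]).

## 3 Convergence with Noisy Costs

Let $X_k$ be the solution after step $k$ of the noisy algorithm. Averaging over the noise, we see that $X$ is a Markov chain which accepts a proposed move from $i$ to $j$ with probability

$$\tilde a_k(i,j)=E\,a_k\big(f(j)-f(i)+\epsilon_{jk}-\epsilon_{ik}\big).$$

Put

$$\delta_k=\max_{i\in S,\,j\in S_i}\big|\tilde a_k(i,j)-a_k(f(j)-f(i))\big|,\qquad \eta_k=\max_{i\in S,\,j\in S_i}E\,|\epsilon_{jk}-\epsilon_{ik}| .$$

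**Lemma 3.1.** If (A) and (B) hold and $\sum_k\delta_k<\infty$, then the distribution of $X_k$ converges to $q^*$ for every initial distribution.

**Proof.** Fix $r$, and let $Y$ be a run that coincides with $X$ up to step $r$ and uses exact costs afterwards. As long as the runs agree, give them the same proposal, and decide both moves by comparing one uniform random number with the two acceptance probabilities. Once they separate, let them proceed independently. The first separation occurs in step $l>r$ with probability at most $\delta_l$. By Theorem 2.1, the distribution of $Y_k$ tends to $q^*$. Hence, for each $i$,

$$\limsup_{k\to\infty}\,|\Pr(X_k=i)-q_i^*|\ \le\ \sup_k\Pr(X_k\ne Y_k)\ \le\ \sum_{l>r}\delta_l .$$

Now let $r\to\infty$. □

The main result follows at once.

**Theorem 3.1.** If (A) and (B) hold and

$$\sum_k\eta_k/c_k<\infty,\tag{4}$$

then the distribution of $X_k$ converges to $q^*$ for every initial distribution. In particular, this is so if the $\epsilon_{ik}$ are independent and $\mathcal N(0,\sigma_k^2)$-distributed with $\sigma_k=O(k^{-\gamma})$, $\gamma>1$.

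**Proof.** The function $a_k$ has Lipschitz constant $1/c_k$. Hence $\delta_k\le\eta_k/c_k$, and Lemma 3.1 applies. In the normal case $\eta_k\le2\sigma_k$, so (B) gives $\eta_k/c_k=O(k^{-\gamma}\log k)$, which is summable. □

The two supplements to this theorem given in [6] also follow.

**Remark 2.** Suppose that distinct neighbors always have different costs. For normal noise, $\sigma_k=O(k^{-1})$ is then sufficient [6, Remark 1]. In fact, under (A) and (B), any noise with mean zero and standard deviations at most $\sigma_k=O(k^{-\gamma})$, $\gamma>1/2$, is admissible in this case. For $\mu\ne0$ and all real $x$,

$$|a_k(\mu+x)-a_k(\mu)-a_k'(\mu)\,x|\ \le\ \Big(\frac1{2c_k^2}+\frac2{|\mu|\,c_k}\Big)x^2,$$

by Taylor's formula if $|x|<|\mu|$, and by the Lipschitz bound otherwise. Insert $\mu=f(j)-f(i)$ and $x=\epsilon_{jk}-\epsilon_{ik}$, and take expectations. The linear term vanishes, so $\delta_k=O(\sigma_k^2\log^2k)$, and Lemma 3.1 applies.

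**Remark 3.** The conclusions are unchanged if the first $k_0$ steps are omitted: take $r\ge k_0$ in the proof of Lemma 3.1.

## 4 Extension to Other Noise Distributions

Let $N$ be a standard normal variable. In the terminology of Birnbaum [3], a random variable $\xi$ is *more peaked around zero* than $\mathcal N(0,s^2)$ if

$$\Pr(|\xi|\ge t)\le\Pr(s|N|\ge t)\qquad\text{for all }t>0.\tag{5}$$

The next statement is Theorem 4.1 of [6], without its assumption that the noise differences are symmetric.

**Theorem 4.1.** Assume (A) and (B). Suppose that for all $i\ne j$, the difference $\epsilon_{jk}-\epsilon_{ik}$ is more peaked around zero than $\mathcal N(0,s_k^2)$, where $s_k=O(k^{-\gamma})$, $\gamma>1$. Then the distribution of $X_k$ converges to $q^*$ for every initial distribution.

**Proof.** Integrating (5) over $t$ gives $\eta_k\le s_kE|N|\le s_k$. Together with (B), this implies (4). □

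**Remark 4.** Condition (A) excludes constant $f$, for which there is nothing to optimize. Some exclusion is necessary, because the exact chain is then the simple random walk, which oscillates on a bipartite graph. On a connected graph that is not bipartite, the theorems of [6] are immediate for constant $f$. Their noise differences in step $k$ have a common symmetric distribution, so all moves in that step are accepted with the same probability, which is at least $1/2$. Thus $X_k$ is an aperiodic random walk observed after an independent number of steps that tends to infinity. Its limit is the stationary distribution of the walk, which is again (1).

## 5 Conclusion

The theorem of Gutjahr and Pflug rests on two elementary facts. First, the squared deficit below the Gibbs weights cannot grow, either through an exact transition or through cooling. Second, noise changes an acceptance probability by at most the mean absolute error of the observed cost difference, divided by the temperature. The shape of the noise distribution plays no further role.

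Condition (4) is sufficient, and we do not claim that it is necessary. For slower noise reduction and for finite-time bounds, the reader may consult [4] and [5].

## References

[1] Aarts, E., Korst, J., *Simulated Annealing and Boltzmann Machines*, Wiley (1989).

[2] Alquier, P., Friel, N., Everitt, R., Boland, A., Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels, *Statistics and Computing* 26, pp. 29–47 (2016).

[3] Birnbaum, Z. W., On random variables with comparable peakedness, *Ann. Math. Statist.* 19, pp. 76–81 (1948).

[4] Bouttier, C., Gavra, I., Convergence rate of a simulated annealing algorithm with noisy observations, *J. Machine Learning Research* 20, pp. 1–45 (2019).

[5] Gelfand, S. B., Mitter, S. K., Simulated annealing with noisy or imprecise energy measurements, *J. Optimization Theory and Applications* 62, pp. 49–62 (1989).

[6] Gutjahr, W. J., Pflug, G. Ch., Simulated Annealing for noisy cost functions, *J. Global Optimization* 8, pp. 1–13 (1996).

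[7] Holley, R., Stroock, D., Simulated annealing via Sobolev inequalities, *Comm. Math. Phys.* 115, pp. 553–569 (1988).

[8] Homem-de-Mello, T., Variable-sample methods and simulated annealing for discrete stochastic optimization, preprint (2000).

[9] Kirkpatrick, S., Gelatt, C. D., Jr., Vecchi, M. P., Optimization by Simulated Annealing, *Science* 220, pp. 671–680 (1983).

[10] Mitra, D., Romeo, F., Sangiovanni-Vincentelli, A., Convergence and finite-time behavior of simulated annealing, *Adv. Appl. Prob.* 18, pp. 747–771 (1986).

[11] Moumeni, N., Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities, preprint (2024).

[12] Nicholls, G. K., Fox, C., Muir Watt, A., Coupled MCMC with a randomized acceptance probability, arXiv:1205.6857 (2012).

[13] Touri, B., Nedić, A., Product of random stochastic matrices, arXiv:1110.1751 (2011).
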